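\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\,\left]-\infty,+\infty\right]}
\newcommand{\RXX}{\left[-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A short proof of the Borwein--Burachik--Yao conditions for zero duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borwein, Burachik and Yao characterized zero duality gap for a sum of $m$
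convex functions by four equivalent conditions. We give a short proof of their
theorem that uses only the Fenchel--Moreau theorem. Three of the conditions say
that certain nonnegative functions equal their lower semicontinuous hulls. The
remaining one says the same up to a constant factor, and taking an infimum
removes the factor. We also show that the resulting bound on their constant is
sharp, and that the closed epigraph condition does not imply the Bertsekas
Constraint Qualification.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}\\
Primary 49J52, 49N15; Secondary 90C25, 90C46.

\noindent{\bfseries Keywords:}
Bertsekas Constraint Qualification, Fenchel conjugate, infimal convolution,
lower semicontinuous hull, $\varepsilon$-subdifferential, zero duality gap.

\section{Introduction}

The dual of a minimization problem supplies a lower bound for its optimal
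value, and one says that there is \emph{zero duality gap} when this bound is
tight. Let $f_1,\ldots,f_m$ be proper convex functions on a separated locally
convex space $X$. Each $x^*\in X^*$ gives rise to the pair of problems
\begin{align*}
(P)\qquad &\inf_{x\in X}\Big(\sum_{i=1}^m f_i(x)-\scal{x}{x^*}\Big)
   =-\Big(\sum_{i=1}^m f_i\Big)^*(x^*),\\
(D)\qquad &\sup_{x_1^*+\cdots+x_m^*=x^*}\Big(-\sum_{i=1}^m f_i^*(x_i^*)\Big)
   =-(f_1^*\Box\cdots\Box f_m^*)(x^*).
\end{align*}
The gap therefore vanishes for all $x^*$ exactly when
$(\sum_i f_i)^*=f_1^*\Box\cdots\Box f_m^*$.

For lower semicontinuous functions whose domains meet, two sufficient
conditions are well known. One is the \emph{closed epigraph condition} of
Burachik and Jeyakumar \cite{BJ},
\begin{equation}\label{CEC}
\epi f_1^*+\cdots+\epi f_m^*\ \text{ is weak$^*$ closed}.
\end{equation}
The other is the \emph{Bertsekas Constraint Qualification},
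\begin{equation}\label{BCQ}
\sum_{i=1}^m\partial_\varepsilon f_i(x)\ \text{ is weak$^*$ closed for all }
x\in\bigcap_{i=1}^m\dom f_i\text{ and }\varepsilon>0.
\end{equation}
It originates in Bertsekas' work on monotropic programming
\cite[Proposition~4.1]{Ber}, and was developed by Bo\c{t} and Csetnek
\cite[Theorem~3.2]{BC} and by Burachik and Majeed \cite[Theorem~3.6]{BM}.

In \cite[Theorem~3.2]{BBY}, Borwein, Burachik and Yao showed that a relaxed
form of \eqref{BCQ} is necessary as well as sufficient. Their result is
Theorem~\ref{main} below. Its easier parts have relatives elsewhere: see
Bo\c{t} and Grad \cite[Corollary~3.9]{BG} for
\ref{c3}$\Leftrightarrow$\ref{c4}, and Dinh, Goberna and Volle
\cite[Theorem~4.2]{DGV} for an analogue of \ref{c2}$\Leftrightarrow$\ref{c4}
for robust sums. Neither of these two results covers the closure condition
\ref{c1}. Bui, Burachik, Kruger and Yost \cite{BBKY} carried characterizations
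of this kind over to abstract convexity; we have not compared our proof in
detail with theirs.

The proof in \cite{BBY} consists of five implications. The principal one
applies the $\varepsilon$-version of the Hiriart-Urruty--Phelps sum formula
(see \cite[Theorem~2.1]{HUP} and \cite[Theorem~3.1]{BC}) $m-1$ times, keeping
track of nested closures and growing tolerances. Two others are arguments with
weak$^*$ convergent nets.

Our proof needs no subdifferential sum formula, no induction on $m$ and no
nets. We attach to each feasible point $x$ one function $g_x\geq0$ on $X^*$,
and compare it with its lower semicontinuous hull $\overline{g_x}$. Conditions
\ref{c2}, \ref{c3} and \ref{c4} all read $g_x=\overline{g_x}$, so they need no
separate treatment. Condition \ref{c1} gives $g_x\leq mK\,\overline{g_x}$.
Wherever $(P)$ has a finite value, the infimum over $x$ of the left side is the
duality gap, and that of the right side is zero.

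The ingredients are classical. Identity \eqref{hull} is the
Moreau--Rockafellar formula, whose short proof we include. The splitting in
\eqref{gauge} and the inclusion \eqref{level} occur in the proof of the
Hiriart-Urruty--Phelps formula, as presented in \cite{BC}. The infimum over $x$
takes the place of the approximate minimizers chosen in \cite{BC,BBY}. Our
contribution is the reduction of all four conditions to a comparison of $g_x$
with $\overline{g_x}$, together with Example~\ref{ex}.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} proves the
theorem. Section~\ref{sec:cons}, which the proof does not use, determines the
admissible constants $K$ and settles two questions from \cite{BBY}.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real separated locally convex space. Its dual $X^*$
carries the weak$^*$ topology, so the dual of $X^*$ is $X$. All closures and
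hulls in $X^*$ refer to this topology.

Let $Z$ be $X$ or $X^*$, and let $\varphi\colon Z\to\RXX$. We write
$[\varphi\leq r]:=\{z\in Z\mid\varphi(z)\leq r\}$, define $[\varphi<r]$
likewise, and put $\dom\varphi:=[\varphi<+\infty]$. The function $\varphi$ is
\emph{proper} if it never equals $-\infty$ and is finite somewhere. Its
\emph{conjugate} is $\varphi^*(z^*):=\sup_{z}\{\scal{z}{z^*}-\varphi(z)\}$.

The \emph{lower semicontinuous hull} of $\varphi$ is
$\overline\varphi(z):=\sup_V\inf_{y\in V}\varphi(y)$, where $V$ runs through
the neighbourhoods of $z$. Thus $\overline{\varphi+a}=\overline\varphi+a$ for
every continuous $a\colon Z\to\RR$. Moreover,
\begin{equation}\label{level}
[\overline\varphi<r]\subseteq\overline{[\varphi<r]},
\end{equation}
because $\overline\varphi(z)<r$ forces every neighbourhood of $z$ to meet
$[\varphi<r]$.

Let $f\colon X\to\RX$ be proper and let $\varepsilon\geq0$. For $x\in\dom f$,
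the \emph{$\varepsilon$-subdifferential} of $f$ at $x$ is
\begin{equation}\label{sub}
\partial_\varepsilon f(x):=\{x^*\in X^*\mid f^*(x^*)+f(x)-\scal{x}{x^*}\leq\varepsilon\}.
\end{equation}
The expression compared with $\varepsilon$ is nonnegative, by the definition of
$f^*$. For $x\notin\dom f$ we put $\partial_\varepsilon f(x):=\varnothing$.

The \emph{infimal convolution} of proper functions $\varphi_1,\ldots,\varphi_m$
on $Z$ is
\[
(\varphi_1\Box\cdots\Box\varphi_m)(z):=\inf_{z_1+\cdots+z_m=z}\ \sum_{i=1}^m\varphi_i(z_i).
\]
It is convex when every $\varphi_i$ is, and the definitions give
\begin{equation}\label{conj}
(\varphi_1\Box\cdots\Box\varphi_m)^*(z^*)
=\sup_{z_1,\ldots,z_m}\sum_{i=1}^m\big(\scal{z_i}{z^*}-\varphi_i(z_i)\big)
=\sum_{i=1}^m\varphi_i^*(z^*).
\end{equation}

\section{The main result}\label{sec:main}

We quote a single result.

\begin{fact}[Fenchel--Moreau]\label{FM}
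\emph{(See \cite[Theorems~2.3.3 and~2.3.4]{Zal} and
\cite[Chapter~I, Proposition~2.4]{ET}.)}
Let $Z$ be a separated locally convex space and let $\varphi\colon Z\to\RXX$ be
convex. If $\overline\varphi$ is finite at some point, then $\overline\varphi$
and $\varphi^*$ are proper, and $\varphi^{**}=\overline\varphi$ on $Z$.
\end{fact}

\begin{theorem}[Borwein, Burachik and Yao]\label{main}
\emph{(See \cite[Theorem~3.2]{BBY}.)}
Let $f_1,\ldots,f_m\colon X\to\RX$ be proper convex functions such that
$\bigcap_{i=1}^m\dom f_i\neq\varnothing$ and each $f_i$ agrees with
$\overline{f_i}$ on $\bigcap_{j=1}^m\dom\overline{f_j}$. The following are
equivalent.
\begin{enumerate}
\item\label{c1} For some $K>0$, all $x\in\bigcap_{i=1}^m\dom f_i$ and all
$\varepsilon>0$,
\[
\overline{\sum_{i=1}^m\partial_\varepsilon f_i(x)}\subseteq\sum_{i=1}^m\partial_{K\varepsilon}f_i(x).
\]
\item\label{c2} $(\sum_{i=1}^m f_i)^*=f_1^*\Box\cdots\Box f_m^*$ on $X^*$.
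\item\label{c3} $f_1^*\Box\cdots\Box f_m^*$ is weak$^*$ lower semicontinuous.
\item\label{c4} For all $x\in X$ and $\varepsilon\geq0$,
\[
\partial_\varepsilon\Big(\sum_{i=1}^m f_i\Big)(x)
=\bigcap_{\eta>0}\ \bigcup_{\substack{\varepsilon_1,\ldots,\varepsilon_m\geq0\\
\varepsilon_1+\cdots+\varepsilon_m=\varepsilon+\eta}}\
\sum_{i=1}^m\partial_{\varepsilon_i}f_i(x).
\]
\end{enumerate}
When these conditions hold, \ref{c1} holds with every $K>m$.
\end{theorem}

\begin{proof}
Put $f:=\sum_i f_i$, $h:=f_1^*\Box\cdots\Box f_m^*$ and
$S_\varepsilon(x):=\sum_i\partial_\varepsilon f_i(x)$.

Each $\overline{f_i}$ is finite on $\dom f\neq\varnothing$, so Fact~\ref{FM}
applies to $f_i$. By \eqref{conj},
$h^*=\sum_i f_i^{**}=\sum_i\overline{f_i}=f$; the last equality holds by
hypothesis on $\bigcap_i\dom\overline{f_i}$, and both sides are $+\infty$
elsewhere. The function $h$ is convex and not identically $+\infty$, and
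$\overline h\geq h^{**}=f^*>-\infty$. Hence Fact~\ref{FM} applies to $h$ too,
and
\begin{equation}\label{hull}
\overline h=f^*.
\end{equation}

For $x\in\dom f$ define
\[
g_x:=h+f(x)-\scal{x}{\cdot},\qquad\text{so that}\qquad
\overline{g_x}=f^*+f(x)-\scal{x}{\cdot}\geq0 .
\]
By the definition of $h$ and by \eqref{sub},
\begin{equation}\label{gauge}
\begin{aligned}
g_x(x^*)&=\inf_{x_1^*+\cdots+x_m^*=x^*}\ \sum_i\big(f_i^*(x_i^*)+f_i(x)-\scal{x}{x_i^*}\big)\\
&=\inf\Big\{\sum_i\varepsilon_i\ \Big|\ \varepsilon_i\geq0,\
x^*\in\sum_i\partial_{\varepsilon_i}f_i(x)\Big\}.
\end{aligned}
\end{equation}
The sets $\partial_{\varepsilon_i}f_i(x)$ grow with $\varepsilon_i$. Therefore
\eqref{gauge} shows that the right side of \ref{c4} is $[g_x\leq\varepsilon]$,
and that
\begin{equation}\label{sandwich}
[g_x<\varepsilon]\subseteq S_\varepsilon(x)\subseteq[g_x\leq m\varepsilon]
\qquad(\varepsilon>0).
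\end{equation}
The left side of \ref{c4} is $[\overline{g_x}\leq\varepsilon]$, by \eqref{sub}.
(For $x\notin\dom f$, both sides of \ref{c4} are empty.) A nonnegative function
is determined by its sublevel sets at levels $\varepsilon\geq0$. So, in view of
\eqref{hull}, each of \ref{c2}, \ref{c3} and \ref{c4} says precisely that
\begin{equation}\label{star}
g_x=\overline{g_x}\quad\text{for every }x\in\dom f.
\end{equation}

\eqref{star}$\Rightarrow$\ref{c1}: The set $[g_x\leq m\varepsilon]$ is closed,
so for any $K>m$ we obtain from \eqref{sandwich}
\[
\overline{S_\varepsilon(x)}\subseteq[g_x\leq m\varepsilon]
\subseteq[g_x<K\varepsilon]\subseteq S_{K\varepsilon}(x).
\]

\ref{c1}$\Rightarrow$\ref{c2}: By \eqref{level}, \eqref{sandwich} and \ref{c1},
for all $x\in\dom f$ and $\varepsilon>0$,
\[
[\overline{g_x}<\varepsilon]\subseteq\overline{[g_x<\varepsilon]}
\subseteq\overline{S_\varepsilon(x)}\subseteq S_{K\varepsilon}(x)
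\subseteq[g_x\leq mK\varepsilon].
\]
Thus $g_x\leq mK\,\overline{g_x}$. If $f^*(x^*)$ is finite, then the identity
$\inf_{x\in\dom f}\big(f(x)-\scal{x}{x^*}\big)=-f^*(x^*)$ yields
\[
h(x^*)-f^*(x^*)=\inf_{x\in\dom f}g_x(x^*)\leq mK\inf_{x\in\dom f}\overline{g_x}(x^*)=0 .
\]
Hence $h\leq f^*$ on $X^*$, and \eqref{hull} gives the reverse inequality.
\end{proof}

\begin{remark}
The convexity of the $f_i$ and the assumption on their hulls serve only to
establish \eqref{hull}. The four conditions are therefore equivalent for any
proper functions whose sum and conjugates are proper and which satisfy
\eqref{hull}.
\end{remark}

\section{Further consequences of the main result}\label{sec:cons}

The constant recorded in \cite[Remark~3.3]{BBY} is $K=m+1$. The next example
shows that the range $K>m$ in Theorem~\ref{main} cannot be enlarged for any
$m\geq2$. We write $\iota_C$ for the function that is $0$ on $C$ and $+\infty$
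off $C$.

\begin{example}\label{ex}
Let $m\geq2$, $c\in\{0,1\}$ and $X=X^*=\RR^3$. Consider the closed convex cones
\[
A:=\{(u,v,t)\mid u=0,\ t\geq0\},\qquad
B:=\{(u,v,t)\mid u,v\geq0,\ 0\leq t\leq\sqrt{uv}\}.
\]
Set $f_i:=\varphi_i^*$, where
\begin{align*}
\varphi_1(u,v,t)&:=t+ce^{v}+\iota_A(u,v,t),\\
\varphi_i(u,v,t)&:=t+\iota_B(u,v,t)\qquad(2\leq i\leq m).
\end{align*}
Then the hypotheses and the four conditions of Theorem~\ref{main} hold. If
$c=1$, every constant in \ref{c1} satisfies $K>m$. If $c=0$, every such
constant satisfies $K\geq m$, and \eqref{CEC} holds.
\end{example}

\begin{proof}
Each $\varphi_i$ is proper, lower semicontinuous and convex, with infimum $0$.
Hence $f_i$ is proper, lower semicontinuous and convex, $f_i^*=\varphi_i$,
$f_i(0)=0$ and $\partial_\varepsilon f_i(0)=[\varphi_i\leq\varepsilon]$.

Let $h:=\varphi_1\Box\cdots\Box\varphi_m$ and
$C:=\{(u,v,t)\mid u,t\geq0\}$. The convex cone $C$ contains $A$ and $B$, so
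$h\geq t+\iota_C$. For $(u,v,t)\in C$ and $n\geq1$, the decomposition
\[
(u,v,t)=(0,v-n,t)+(u,n,0)+0+\cdots+0
\]
has cost $t+ce^{v-n}$. Letting $n\to\infty$ gives $h=t+\iota_C$, so \ref{c3}
holds. If $c=0$, this decomposition attains the infimum. In that case
$\sum_i\epi\varphi_i=\epi h$ is closed, which is \eqref{CEC}.

The points
\[
\big(0,\,-(m-1)n,\,1-ce^{-(m-1)n}\big)+(m-1)\big(\tfrac1n,\,n,\,1\big)
\]
belong to $\sum_i\partial_1f_i(0)$ and converge to $(0,0,m)$. If \ref{c1} holds
with the constant $K$, we may therefore write $(0,0,m)=\sum_i(u_i,v_i,t_i)$
with $\varphi_i(u_i,v_i,t_i)\leq K$ for all $i$. The $u_i$ are nonnegative with
sum $0$, so they all vanish. The definition of $B$ then forces $t_i=0$ for
$i\geq2$. Thus $t_1=m$ and $K\geq m+ce^{v_1}$.
\end{proof}

This settles the first two questions in \cite[Section~5]{BBY}.

\begin{corollary}
For every $m\geq2$, the closed epigraph condition \eqref{CEC} does not imply
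the Bertsekas Constraint Qualification \eqref{BCQ}, and the conditions of
Theorem~\ref{main} are strictly weaker than \eqref{BCQ}.
\end{corollary}

\begin{proof}
Condition \eqref{BCQ} is \ref{c1} with $K=1$. Take $c=0$ in Example~\ref{ex}.
\end{proof}

\section{Conclusion}

The theorem of Borwein, Burachik and Yao follows from the Fenchel--Moreau
theorem once its conditions are expressed through the sublevel sets of $g_x$
and $\overline{g_x}$. The factor $m$ comes from \eqref{sandwich}, which
compares the sum of $m$ tolerances with the largest of them.
Example~\ref{ex} shows that this loss is unavoidable, already in $\RR^3$.

\end{document}
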